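# Limits of Accelerating Optimization via Continuous Stopping Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The time that a continuous flow takes to reach a target loss has been proposed as a differentiable substitute for the iteration count of an optimizer. We ask how many gradient evaluations a bound on this time actually guarantees. Suppose that a flow on an $L$-smooth convex function reduces the optimality gap by a factor $\rho$ within time $T$, and let $\kappa=LT$. For gradient flow, the optimal number of evaluations needed to match this accuracy within a factor of two is $\Theta(\kappa^{1/2}\rho^{1/6}+\kappa^{1/4}\rho^{1/4})$ for deterministic methods and $\Theta(\kappa^{1/2}\rho^{1/6}+\kappa^{2/5}\rho^{1/5})$ for randomized methods. For a flow with a known, state-dependent diagonal preconditioner of condition number at most four, it is $\Theta(\sqrt{\kappa\rho})$. The lower bounds cover all first-order methods, including those that make no attempt to follow the flow. In particular, the cost of smooth convex minimization can be exponential in the continuous stopping time.

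## 1 Introduction

Differential equations are widely used to design and tune optimization algorithms. Xie, Fong, Yuan and Wen [1] tune an algorithm through the *stopping time* of its flow, the first time at which the flow meets a target loss. They differentiate this time with respect to the parameters of the algorithm and approximate the derivative along the discrete iterates. The stopping time is attractive because it describes one function and one initial point, so it can be far smaller than a worst-case rate predicts.

However, a flow reads the gradient at a continuum of points, whereas an algorithm pays for each one. The approximation theorem of [1] assumes that the continuous and discrete stopping times agree to within one step, and it concerns small steps on a fixed instance. This leaves a basic question open. *If the flow reaches the target by time $T$, how many gradient evaluations does the best algorithm need?*

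One might expect about $LT$ evaluations from gradient descent, and about $\sqrt{LT}$ after acceleration. This is correct for convex quadratics, up to logarithms. For general convex functions, the best guarantee we know of is the bound $O(\sqrt{\kappa\rho})$ implied by Nesterov's method [6]. We determine the answer up to absolute constants for the two kinds of flow that serve as the main examples in [1]. Our contributions are the following.

- For gradient flow, we prove matching upper and lower bounds for deterministic and for randomized methods. The complexity is polynomially smaller than $\sqrt{\kappa\rho}$, but it remains polynomial in $\rho$. At high accuracy, randomization improves the exponent from $1/4$ to $1/5$.
- For flows with a variable diagonal preconditioner, we show that the exponent is $1/2$, even if the preconditioner is well conditioned and known to the method. In the worst case, a short stopping time then gives no more than a bound on the distance to a good point.
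- We construct smooth convex functions on which gradient flow converges linearly at an absolute rate, while no first-order method can guarantee better than polynomial convergence.

### 1.1 Related Work

**Stopping Times and Continuous Rates.** Stopping times are used to learn inertial dynamics in [2] and restart policies in [3]. Ushiyama, Sato and Matsuo [4] remove the ambiguity of time rescaling by normalizing the Jacobian of the flow, which is the role of $\kappa=LT$ here. The work closest to our question is that of Kale et al. [5]. They derive guarantees for gradient descent from rates of gradient flow, under regularity conditions on an associated potential. They also give a convex example on which gradient descent is arbitrarily slow without such conditions. We assume a bound for a single trajectory, fix the smoothness constant, and obtain tight bounds against all methods.

**Numerical Integration.** Our upper bounds use an integrator as a warm start. The first integrator is analyzed with the a posteriori technique of Nochetto, Savaré and Verdi [7]. The view of momentum as an integrator of gradient flow appears in [8, 9]. The second is the randomized midpoint rule [11], whose order $3/2$ is familiar from the complexity theory of differential equations [10, 12]. Lower bounds in that theory hide small perturbations between the queries, and we borrow this idea. Those bounds do not apply to minimization, where a method may reach a good point without locating the trajectory.

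**Oracle Lower Bounds.** We use the maximum of shifted linear functions of Nemirovski and Yudin [13], its local smoothing [14], and random rotations together with a term that masks distant queries [15, 16]. The new task is to make the flow solve the hard instance quickly without helping the method. For variable preconditioners, we also use the classical fact that switching between stable systems can cause instability [17].

## 2 Stopping Time and Oracle Complexity: From Continuous to Discrete

Let $f$ be a convex function on a Euclidean space, with $L$-Lipschitz gradient and $f^\star=\inf f>-\infty$. We consider flows $\dot x=-\mathcal A(\theta,x,t)$ with $x(0)=x_0$, of two kinds.

**Rescaled Gradient Flow.** If $\mathcal A=\alpha(\theta,t)\nabla f(x)$ with $\alpha\ge0$, the change of time $t\mapsto\int_0^t\alpha$ gives
$$\dot x=-\nabla f(x).\tag{1}$$
A constant preconditioner also reduces to (1), by a linear change of variables.

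**Learned Preconditioner.** A model that outputs one step size per coordinate gives
$$\dot x=-P(x)\nabla f(x).\tag{2}$$
We take $P$ to be a Lipschitz map into the diagonal matrices with entries in $[1/4,1]$.

### 2.1 The Cost of Attaining a Stopping Time

As in [1], with the criterion $J=f-f^\star$, the continuous stopping time is $T_J(\varepsilon)=\inf\{t\ge0: J(x(t))\le\varepsilon\}$.

**Definition 1 (Bounded Stopping Time).** Fix $L,T,\Delta,\varepsilon>0$, and put
$$\kappa=LT,\qquad \rho=\Delta/\varepsilon .$$
The class $\mathcal G$ consists of the pairs $(f,x_0)$, in any dimension, such that $J(x_0)\le\Delta$ and the flow (1) has $T_J(\varepsilon)\le T$. The class $\mathcal P$ consists of the triples $(f,x_0,P)$ with the same properties for the flow (2).

**Definition 2 (Oracle Complexity).** A method knows $L,T,\Delta,\varepsilon,x_0$ and, for $\mathcal P$, the whole map $P$. It queries arbitrary points adaptively and receives $f$ and $\nabla f$ at each. The number $N^{\rm det}$ is the least $n$ such that some deterministic method, on every instance of the class, queries a point with $J\le2\varepsilon$ among its first $n$ queries. The number $N^{\rm ran}$ is defined likewise for randomized methods that succeed with probability at least $1/2$.

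Since $\|\nabla f\|^2\le2LJ$, neither flow can reduce the gap by a factor $\rho$ unless $\kappa\ge\frac12\log\rho$. We work in this range, up to a constant. That is, for a sufficiently large absolute constant $C_0$, we assume
$$\rho\ge C_0,\qquad \kappa\ge C_0\log\rho.\tag{3}$$
All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 Tight Bounds for Gradient Flow

**Theorem 1 (Complexity for Gradient Flow).** *Under (3),*
$$N^{\rm det}(\mathcal G)=\Theta\big(\kappa^{1/2}\rho^{1/6}+\kappa^{1/4}\rho^{1/4}\big),\qquad N^{\rm ran}(\mathcal G)=\Theta\big(\kappa^{1/2}\rho^{1/6}+\kappa^{2/5}\rho^{1/5}\big).$$

All four terms equal $\kappa$ at $\rho=\kappa^3$. Below this threshold, randomization does not change the order. Above it, randomization saves a factor of order $(\rho/\kappa^3)^{1/20}$.

Algorithm 1 attains both bounds. Its last step uses the following consequence of [6, Theorem 2]. From a point $z$, Nesterov's method with $n$ gradient evaluations returns $\hat x$ such that
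$$f(\hat x)\le f(u)+2L\|z-u\|^2/n^2\quad\text{for every }u.\tag{4}$$

**Algorithm 1 (Integrate, Then Accelerate).** Given $n$, run step 1a or step 1b, and then step 2. In both cases, choose $\delta$ so that $h_1+\dots+h_n=T$.

- **1a. Deterministic.** Set $q=\max\{1,2\kappa/n\}$, $h_k=(k+q)\delta$ and $v_0=0$. For $k=1,\dots,n$, set
$$v_k=\frac{qv_{k-1}+\nabla f(x_{k-1}-h_kv_{k-1})}{q+1},\qquad x_k=x_{k-1}-h_kv_k .$$
- **1b. Randomized.** Set $h_k=k\delta$. For $k=1,\dots,n$, draw $U_k$ independently and uniformly from $[0,1]$, and set
$$x_k=x_{k-1}-h_k\nabla f\big(x_{k-1}-U_kh_k\nabla f(x_{k-1})\big).$$
- **2.** Run Nesterov's method from $x_n$ with $n$ evaluations, and query its output.

For the lower bounds, we add to a classical hard function one coordinate that acts as a clock. As the clock crosses a sequence of short windows, the flow receives small pushes that together carry it into the solution set. The flow crosses every window in bounded time, but a query learns about at most one. The upper and lower bounds are proved in Appendices A and B.

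### 2.3 Tight Bounds for Learned Preconditioners

Along (2) we have $\|\dot x\|^2\le-\frac{d}{dt}f(x(t))$, and hence $\|x(T)-x_0\|^2\le T\Delta$. By (4) with $u=x(T)$, Nesterov's method succeeds with $O(\sqrt{\kappa\rho})$ queries, without using $P$. The next theorem shows that nothing better is possible.

**Theorem 2 (Complexity for Preconditioned Flows).** *Under (3),*
$$N^{\rm det}(\mathcal P)=\Theta(\sqrt{\kappa\rho}),\qquad N^{\rm ran}(\mathcal P)=\Theta(\sqrt{\kappa\rho}).$$

In the hard instances, $P$ depends on a single coordinate, and the vector field is locally $2L$-Lipschitz along the trajectory. By alternating between two diagonal matrices, the flow amplifies a tiny hidden displacement to constant size. Gradient flow cannot do this, because it is nonexpansive. The proof is given in Appendix C.

## 3 Applications of the Complexity Bounds

### 3.1 Linear Convergence in Continuous Time

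**Corollary 1 (Linear Rates Do Not Transfer).** *There is an absolute constant $c>0$ with the following property. For every $n$ and every deterministic method, there is a $1$-smooth convex instance whose gradient flow satisfies $J(x(t))\le e^{-t/768}$ for all $t\ge0$, while the first $n$ queries all have $J\ge cn^{-4}$. For a randomized method, the same holds with $cn^{-5}$, with probability at least $3/4$.*

The proof is at the end of Appendix B. By Theorem 1 with $T=O(\log(1/\varepsilon))$, neither exponent can be lowered.

### 3.2 Acceleration Relative to the Stopping Time

Suppose that $(f,x_0)\in\mathcal G$ is quadratic, with Hessian $H$ and minimizer $x^\star$. The function $e^{-z}$ can be approximated within $\sigma$ on $[0,\kappa]$ by a polynomial of degree $O\big(\sqrt{\max\{\kappa,\log(1/\sigma)\}\log(1/\sigma)}\big)$ [18]. Take $\sigma=\rho^{-1/2}/5$, and add a constant to this polynomial $p$ so that $p(0)=1$. The point $x^\star+p(TH)(x_0-x^\star)$ then has
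$$\sqrt J\le\sqrt\varepsilon+2\sigma\sqrt\Delta\le\sqrt{2\varepsilon},$$
and computing it takes $O(\sqrt{\kappa\log\rho})$ gradients.

Theorem 1 shows that this acceleration does not extend to general convex functions. At $\rho=\kappa^3$, every method already needs $\Omega(\kappa)$ queries. At $\kappa=C_0\log\rho$, every method needs $e^{\Omega(\kappa)}$ queries.

### 3.3 Step Sizes for the Discrete Stopping Time

Let $N_J$ be the discrete stopping time of [1], the first index at which forward Euler for (1) with step $h$ has $J\le\varepsilon$. Assume (3), and suppose that $hN_J\le2T$ on every instance of $\mathcal G$. Then $2T/h+1\ge N^{\rm det}(\mathcal G)$, so
$$Lh=O\big((\kappa^3/\rho)^{1/4}\big).$$
For $\kappa=C_0\log\rho$, this step is exponentially small in $LT$. Convexity and smoothness alone therefore do not justify identifying the two stopping times at steps of order $1/L$. This is consistent with [1, Theorem 2], which concerns small $h$ on a fixed, smoother instance.

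## 4 Conclusion

We determined how many gradient evaluations a bound on the continuous stopping time guarantees in smooth convex minimization. At high accuracy, the exponent of $1/\varepsilon$ is $1/4$ for gradient flow, $1/5$ with randomization, and $1/2$ once the preconditioner may vary.

These are worst-case results in high dimension, and they do not dispute the empirical value of tuning by stopping times. Bounds on higher derivatives may change the exponents. We have also not treated inertial flows or stopping criteria based on the gradient norm.

## References

[1] Z. Xie, Y. Fong, H. Yuan, Z. Wen. Accelerating optimization via differentiable stopping time. arXiv:2505.22509, 2025.

[2] Z. Xie, W. Yin, Z. Wen. ODE-based learning to optimize. arXiv:2406.02006, 2024.

[3] Y. Fong, Z. Xie, Z. Wen. Learning to restart: Differentiable restart policies for optimization dynamics. arXiv:2611.08883, 2026.

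[4] K. Ushiyama, S. Sato, T. Matsuo. Essential convergence rates of continuous-time models for optimization methods. arXiv:2512.23317, 2025.

[5] S. Kale, J. D. Lee, C. De Sa, A. Sekhari, K. Sridharan. From gradient flow on population loss to learning with stochastic gradient descent. arXiv:2210.06705, 2022.

[6] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming* 103, 2005.

[7] R. H. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Communications on Pure and Applied Mathematics* 53, 2000.

[8] D. Scieur, V. Roulet, F. Bach, A. d'Aspremont. Integration methods and accelerated optimization algorithms. arXiv:1702.06751, 2017.

[9] N. B. Kovachki, A. M. Stuart. Continuous time analysis of momentum methods. arXiv:1906.04285, 2019.

[10] S. Heinrich, B. Milla. The randomized complexity of initial value problems. *Journal of Complexity* 24, 2008.

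[11] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. arXiv:1909.05503, 2019.

[12] Y. Cao, J. Lu, L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906, 2020.

[13] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31, 2015.

[15] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[16] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research* 21, 2020.

[17] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[18] S. Sachdeva, N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

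## Appendix A: Proof of the Upper Bounds in Theorem 1

We first bound the error of each integrator. In both, $\delta\le2T/n^2$ and $h_k\le2T/n$.

**Lemma 1.** *Step 1a gives $\|x_n-x(T)\|^2\le54q^2T\Delta/n^2$.*

*Proof.* Let $a_k$ be the affine function tangent to $f$ at $x_{k-1}-h_kv_{k-1}$. Put $l_0\equiv f^\star$ and $l_k=(ql_{k-1}+a_k)/(q+1)$. Then $l_k\le f$ and $\nabla l_k=v_k$. Define
$$e_k=(f-l_k)(x_k)\ge0,\qquad d_k=(f-a_k)(x_{k-1})\ge0,\qquad E_k=\tfrac{qh_k}2\big(\|v_{k-1}\|^2-\|v_k\|^2\big).$$
Since $Lh_k\le q$, smoothness gives $f(x_k)\le a_k(x_k)+\frac{qh_k}2\|v_k-v_{k-1}\|^2$. Substituting $\nabla a_k=v_k+q(v_k-v_{k-1})$ yields
$$f(x_k)\le f(x_{k-1})-d_k-h_k\|v_k\|^2+E_k.\tag{5}$$
Subtract $l_k(x_k)=l_k(x_{k-1})-h_k\|v_k\|^2$, and use $(f-l_k)(x_{k-1})=(qe_{k-1}+d_k)/(q+1)$. This gives
$$e_k+qd_k\le q(e_{k-1}-e_k)+(q+1)E_k.\tag{6}$$

All sums below run from $1$ to $n$. Let $S=\sum h_k\|v_k\|^2$. Summation by parts gives $\sum E_k\le\frac{q\delta}2\sum\|v_k\|^2\le S/2$. Hence (5) implies $S\le2\Delta$ and $\sum E_k\le\Delta$. Likewise, $h_{k+1}^2-h_k^2\le3\delta h_k$ gives $\sum h_kE_k\le3q\delta\Delta$.

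Summing (6), with $e_0\le\Delta$, gives $\sum e_k\le3q\Delta$. Therefore
$$\sum h_k(e_{k-1}-e_k)\le h_1\Delta+\delta\sum e_k\le5q\delta\Delta .$$
Summing (6) with weights $h_k$ now gives $\sum h_k(e_k+qd_k)\le11q^2\delta\Delta$.

Let $z(t)$ interpolate the iterates linearly. During step $k$,
$$\tfrac12\tfrac d{dt}\|z-x\|^2=\langle v_k,x-z\rangle+\langle\nabla f(x),z-x\rangle\le l_k(x)-l_k(z)+f(z)-f(x)\le(f-l_k)(z).$$
The last function is convex in $t$, so the trapezoidal rule bounds its integral from above. Thus
$$\|x_n-x(T)\|^2\le\sum h_k(e_{k-1}+d_k+e_k)\le27q^2\delta\Delta.\qquad\square$$

**Lemma 2.** *If $n\ge8\kappa$, step 1b gives $\mathbb E\|x_n-x(T)\|^2\le96\kappa T\Delta/n^3$.*

*Proof.* Consider one step of length $h$ from a fixed point $p$ to $p^+$, and put $\lambda=Lh\le1/4$. Define
$$g=\nabla f(p),\quad g^+=\nabla f(p^+),\quad w(t)=p-tg,\quad \xi(t)=\nabla f(w(t))-g .$$
Write $\xi=\xi(Uh)$ and $\sigma^2=\mathbb E\|\xi\|^2$, so that $p^+=p-h(g+\xi)$.

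Let $z(t)=p-\int_0^t\nabla f(w(r))\,dr$. Then $z(h)=\mathbb Ep^+$ and $\|z(t)-w(t)\|^2\le th\sigma^2$. For any solution $X$ of (1), cocoercivity of $\nabla f$ gives
$$\tfrac d{dt}\|z-X\|^2=-2\langle\nabla f(w)-\nabla f(X),(w-X)+(z-w)\rangle\le\tfrac L2\|z-w\|^2 .$$
Integrating and adding the variance of $p^+$, we obtain
$$\mathbb E\|p^+-X(h)\|^2\le\|p-X(0)\|^2+\tfrac{17}{16}h^2\sigma^2.\tag{7}$$

We next bound $\sigma^2$. Put $D(u)=f(u)-f(p)-\langle g,u-p\rangle$ and $M=\langle g-g^+,g+\xi\rangle$. Cocoercivity gives $\|\xi(t)\|^2\le Lt\frac d{dt}D(w(t))$, so $\sigma^2\le LD(w(h))$. Since $D$ is nonnegative and $L$-smooth,
$$D(w(h))\le2D(p^+)+Lh^2\|\xi\|^2 .$$
Convexity gives $D(p^+)\le hM$. Hence $(1-\lambda^2)\sigma^2\le2\lambda\,\mathbb EM$.

Cocoercivity also gives $\|g-g^+\|^2\le\lambda M$, and so
$$\|g\|^2-\|g^+\|^2=2M-2\langle g-g^+,\xi\rangle-\|g-g^+\|^2\ge2(1-\lambda)M-\|\xi\|^2 .$$
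Since $(1-\lambda)(1-\lambda^2)-\lambda\ge1/3$, it follows that
$$\sigma^2\le3Lh\big(\|g\|^2-\mathbb E\|g^+\|^2\big).\tag{8}$$
Finally, smoothness and $\|\xi\|\le\|g\|/4$ give $f(p^+)\le f(p)-\frac h2\|g\|^2$.

Let $G_k=\mathbb E\|\nabla f(x_k)\|^2$. The last inequality implies $\sum h_kG_{k-1}\le2\Delta$. By (7), (8) and summation by parts,
$$\mathbb E\|x_n-x(T)\|^2\le4L\sum h_k^3(G_{k-1}-G_k)\le12L\delta h_n\sum h_kG_{k-1}\le24L\delta h_n\Delta.\qquad\square$$

*Proof of the upper bounds.* Apply (4) with $u=x(T)$. After step 1a,
$$J(\hat x)\le\varepsilon+108\Delta\max\{\kappa/n^4,\,4\kappa^3/n^6\},$$
which gives the deterministic bound. It also gives the randomized bound when $\rho\le\kappa^3$. When $\rho\ge\kappa^3$, use step 1b with $n=\lceil8\kappa^{2/5}\rho^{1/5}\rceil\ge8\kappa$. By Markov's inequality, $J(\hat x)\le\varepsilon+384\kappa^2\Delta/n^5\le2\varepsilon$ with probability at least $1/2$. $\square$

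## Appendix B: Proof of the Lower Bounds in Theorem 1

### B.1 Smoothing and Rescaling

Let $K\ge64$. Write $x=(s,y)$ with $s\in\mathbb R$, and set
$$x_0=(4,0),\qquad \phi(s)=s_++s_+^2/2,\qquad s_+=\max\{s,0\}.$$
For $c\in[1,3]$, let $\tau_c$ be the tangent to $\phi$ at $c$. Then $\phi(s)-\tau_c(s)$ equals $(s-c)^2/2$ for $s\ge0$, and is at least $1/2$ for $s\le0$.

Each instance is built from a maximum $g$ of finitely many convex functions, called *pieces*, one of which is $\phi$. The objective is the Moreau envelope
$$f(x)=\min_z\big\{g(z)+\tfrac K2\|x-z\|^2\big\}.$$
Denote the minimizer by $x'=(s',y')$. A piece is *active* if it equals $g$ at $x'$. We use two standard facts.

- **(M1)** The function $f$ is convex and $K$-smooth, the map $x\mapsto x'$ is nonexpansive, and $f(x)=g(x')+\|\nabla f(x)\|^2/(2K)\le g(x)$. The gradient $\nabla f(x)=K(x-x')$ is a convex combination of subgradients of active pieces at $x'$. We call its coefficients the *weights*.
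- **(M2)** Deleting inactive pieces, or adding pieces that do not exceed $g$ at $x'$, changes none of $x'$, $f(x)$ and $\nabla f(x)$.

By (M2) and uniqueness of solutions, adding pieces that do not exceed $g$ along $x'(t)$ leaves a trajectory unchanged.

Call an instance *fast* if $f(x_0)\le12$ and its flow satisfies
$$\tfrac d{dt}f(x(t))\le-\min\{1,2Kf(x(t))\}.\tag{9}$$
A fast instance has $f^\star=0$ and $f(x(13))\le e^{-2K}$.

We call the flow for $g=\phi$ the *final descent*. It keeps $y$ fixed and does not increase $s$ or $s'$. It satisfies (9), because $\partial_sf\ge1$ when $s'>0$, and $f=(\partial_sf)^2/(2K)$ when $s'\le0$.

Given the parameters of Definition 1, take $K=\kappa/13$ and $r^2=\Delta T/156$. The function $\frac\Delta{12}f(\cdot/r)$ is $L$-smooth, and its flow from $rx_0$ is $r\,x(13t/T)$. The same holds for (2) with the preconditioner $P(\cdot/r)$. Under (3), a fast instance therefore rescales to a member of the required class. **It suffices to find fast instances on which the first $n$ queries all have $f>24/\rho$.**

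### B.2 Ramps and Gates

Divide $[2,3]$ into $m$ open *windows* $I_j$, with centers $c_j$ and half-width $w=1/(2m)$. Put $b=w^2/8=1/(32m^2)$, and fix $\eta>0$. A *ramp* in window $j$, with unit direction $e$ and height $\beta\in[b,2b]$, is the piece
$$A(s,y)=\tau_{c_j}(s)+\beta-\eta y_e,\qquad y_e=\langle e,y\rangle .$$
It satisfies
$$A(s,y)\le\phi(s)-2b-\eta y_e\qquad\text{for } s\notin I_j.\tag{10}$$

**Lemma 3.** *Let $g$ be the maximum of $\phi$ and of ramps whose directions belong to an orthonormal set $E$. Suppose $\eta^2\le Kb/4$. Along the gradient flow, $s'$ reaches $2$ at a first time $t_1$, and the following hold.*

*(a) On $[0,t_1]$, we have $y,y'\in\operatorname{span}E$ and $0\le y_e\le y'_e\le2b/\eta$ for $e\in E$. Also $\dot y_e=\eta p_e$, where $p_e$ is the total weight of the ramps with direction $e$. A ramp is active only when $s'$ is in its window.*

*(b) If window $j$ has a ramp with direction $e$ and $y_e(t_1)<b/(4\eta)$, then the ramps of window $j$ have total weight one for a time of at least $1/(20m)$ before $t_1$.*

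*(c) The coordinate $s'$ spends time at most $1/m$ in each window.*

*(d) From $t_1$ on, the flow is the final descent. The instance is fast.*

*Proof.* By (M1), $\dot y=K(y'-y)=\eta\sum p_ee$. Thus $y_e$ is nondecreasing and $y_e\le y_e'\le y_e+\eta/K$. If $p_e>0$, a ramp with direction $e$ is at least $\phi$ at $x'$, which forces $y'_e\le2b/\eta$. If $p_e=0$, then $\dot y_e=0$ and $y_e'=y_e$. Together with (10), this proves (a).

At $x_0$ only $\phi$ is active, with $s'\ge3$ and $\|\nabla f\|\le5$. While $s'\ge2$, we have $\dot s\le-3$ and $s'\le s$, so $t_1$ exists. The speed of a convex gradient flow is nonincreasing. Hence $s'$ is $5$-Lipschitz in time, and it spends time at least $w/10=1/(20m)$ within distance $w/4$ of $c_j$. At those times the ramp in (b) exceeds $\phi$ at $x'$ by at least $b-b/4-b/4-\eta^2/K>0$. This proves (b).

At $t_1$ only $\phi$ is active. By (10), all ramps stay below $\phi$ along the final descent from $x(t_1)$. Before $t_1$, inequality (9) follows from $\partial_sf\ge3$. This proves (d).

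When $s'\in I_j$, we have $|\partial_sf-(1+c_j)|\le w$. So $s=s'+\partial_sf/K$ lies in a fixed interval of length at most $2/m$. Since $\dot s\le-3$ on $[0,t_1]$, this proves (c). $\square$

The pieces that keep the queries from succeeding are the *gates*. Given orthonormal vectors $u_1,\dots,u_n$ and $a>0$ with $Ka^2\le n$, define
$$B_i(x)=\gamma\big(a(2-i/n)-y_i\big),\qquad y_i=\langle u_i,y\rangle,\qquad\gamma=\frac{Ka}{4n}.$$
Since $2a\gamma\le1/2<\phi(1)$,
$$B_i\le\phi\quad\text{if }\ (s\ge1\text{ and }y_i\ge0)\ \text{ or }\ y_i\ge2a.\tag{11}$$

### B.3 Deterministic Methods

**Proposition 1.** *Let $K\le2^{17}n^4$. For every deterministic method, there is a fast instance of (1) on which the first $n$ queries all have $f\ge2^{-20}K/n^4$.*

*Proof.* Take $y\in\mathbb R^{2n}$, and set
$$m=2n,\qquad\eta=4\sqrt b,\qquad a=\frac{\sqrt b}{32\sqrt n},\qquad W=\phi(s)+\eta\|y\|-2b .$$
Then $a^2=2^{-17}n^{-3}$, so $Ka^2\le n$.

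On receiving query $k$, choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $y$-parts of the first $k$ queries. Answer with the envelope of $\max\{\phi,W,B_1,\dots,B_k\}$. The piece $W$ can be active only if $y'\ne0$. Hence, with $p_i$ the weight of $B_i$, (M1) gives
$$y'=\vartheta\Big(y+\frac\gamma K\sum_{i\le k}p_iu_i\Big)\qquad\text{for some }\vartheta\in(0,1].$$
Thus $0\le y'_k\le a/(4n)$, and $y_i'=0$ for every later choice of $u_i$. It follows that $B_i(x')<B_k(x')$ for $i>k$. The reported value is at least $B_k(x')\ge\gamma a/2=2^{-20}K/n^4$.

At least $n$ windows contain none of the $n$ values of $s'$ that occurred. In each such window, place a ramp of height $b$ and direction $v=n^{-1/2}\sum u_i$. Let $g$ be the maximum of $\phi$, $W$, all gates and these ramps. By (10), each ramp is at most $W$ outside its window. By (M2), all the answers were therefore correct for $g$.

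Apply Lemma 3 to $\phi$ and the ramps. If $y_v(t_1)<b/(4\eta)$, then (b) gives $y_v(t_1)\ge\eta n/(20m)=\eta/40>b/(4\eta)$, a contradiction. So $y_i(t_1)=y_v(t_1)/\sqrt n\ge2a$ for every $i$. By (a) and (11), neither $W$ nor any gate exceeds $\phi$ along $x'(t)$. The full instance has the same trajectory and is fast. $\square$

### B.4 Randomized Methods

Now take $y=(y^1,y^2)\in\mathbb R^d\times\mathbb R^d$. The two blocks will be needed in Appendix C. Draw a uniformly random orthonormal family $\omega_1,\dots,\omega_n$ in $\mathbb R^d$, and put $u_i=(\omega_i,\omega_i)/\sqrt2$.

Let $n=m\ell$ and $\eta^2=Kb/(4\ell)$. For $i=(j-1)\ell+k$ with $1\le k\le\ell$, let $A_i$ be the ramp in window $j$ with direction $u_i$ and height $b(2-k/\ell)$. For $R>0$, put
$$W=\phi(s)+(\eta+\gamma+1)(\|y\|-R).$$
Let $g_0$ be a maximum of nonrandom pieces that include $\phi$ and $W$. We require $g_0$ to be Lipschitz in $y$ with a constant independent of $d$, and invariant under $(y^1,y^2)\mapsto(Oy^1,Oy^2)$ for orthogonal $O$. Define
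$$g_I=\max\{g_0,\ A_i,\ B_i: i\in I\},\qquad g=g_{\{1,\dots,n\}}.$$

**Lemma 4.** *Suppose $Ka^2\le n$, and let $d$ be sufficiently large. For every randomized method, there is a choice of the $\omega_i$ such that, with probability at least $3/4$, the first $n$ queries all have $f\ge Ka^2/(8n)$.*

*Proof.* The distance $\|y-y'\|$ is bounded independently of $d$, and $W$ grows faster in $\|y\|$ than any ramp or gate. So there is $R_1$, independent of $d$, such that $\|y\|>R_1$ implies that $f(x)\ge1$ and that no ramp or gate is active.

Let $\Pi_i$ be the orthogonal projection onto the span of $(0,\omega_i,0)$ and $(0,0,\omega_i)$. Put $\zeta=\min\{\eta,\gamma\}/(2K)$. Call $x$ *good for $I$* if $\|y\|>R_1$, or if $\|\Pi_ix\|\le\zeta$ for all $i\notin I$.

*Claim. If $x$ is good for a proper subset $I$, then $f(x)\ge\gamma a/2=Ka^2/(8n)$, and at most one index outside $I$ has an active piece.*

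We may assume $\|y\|\le R_1$. Let $p_0,p_i,q_i$ be the weights of $g_0,A_i,B_i$. Then $x'$ is the image of
$$\tilde x=x-\frac1K\sum_i(p_i\nabla A_i+q_i\nabla B_i)$$
under the proximal map of $p_0g_0/K$. This map is nonexpansive and commutes with the reflection $\mathrm{Id}-2\Pi_i$. Hence, for $i\notin I$,
$$|y_i'|\le\|\Pi_ix'\|\le\|\Pi_i\tilde x\|\le\zeta+(\eta p_i+\gamma q_i)/K.\tag{12}$$
Both $\eta^2/K$ and $\gamma^2/K$ are at most $1/16$. So $\max\{\eta,\gamma\}|y_i'|<1/8$ and $B_i(x')<1$ for $i\notin I$.

Suppose first that some $A_i$ with $i\notin I$, in window $j$, is active. Then $\phi(s')-\tau_{c_j}(s')\le2b+1/8<1/2$, so $s'>1$ and $f(x)\ge\phi(s')>1$. No gate with index outside $I$ is then active, and (12) improves to $\eta|y_i'|\le3b/(8\ell)$ for all $i\notin I$. By (10), all active ramps with indices outside $I$ belong to the window containing $s'$. Heights in one window differ by at least $b/\ell$, so only one such ramp can be active.

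Otherwise, (12) gives $|y_i'|\le3a/(8n)$ for all $i\notin I$. The values $B_i(x')$ for $i\notin I$ are then distinct, and each is at least $\gamma a/2$. This proves the claim.

Fix the random seed of the method. For each permutation $\pi$ of $\{1,\dots,n\}$, consider the simulated run in which query $k$ is answered with the envelope of $g_{\{\pi(1),\dots,\pi(k)\}}$. Query $k$ of this run depends only on $\omega_{\pi(1)},\dots,\omega_{\pi(k-1)}$. Given these vectors, any other $\omega_i$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $\|\Pi_ix\|^2$ is at most $\|y\|^2/(d-n)$.

By Markov's inequality and a union bound, except with probability at most
$$\frac{n!\,n^2R_1^2}{\zeta^2(d-n)},$$
query $k$ of run $\pi$ is good for $\{\pi(1),\dots,\pi(k-1)\}$ for all $\pi$ and all $k\le n$. Choose $d$ to make this probability at most $1/4$.

On the good event, we construct $\pi$ so that the true run agrees with run $\pi$. Suppose the first $k-1$ answers agree. Then query $k$ is the same in both runs, and the claim applies to it. Let $\pi(k)$ be the new active index, or any unused index if there is none. By (M2), answer $k$ also agrees. The claim thus bounds $f$ at all $n$ true queries. Averaging over the seed and then fixing the $\omega_i$ completes the proof. $\square$

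**Proposition 2.** *Suppose $\ell=1$ or $K>160m\ell^2$, and put $\mu=\min\{1,K/(20m)\}$. For every randomized method, there is a fast instance of (1) on which, with probability at least $3/4$, the first $m\ell$ queries all have $f\ge2^{-12}\mu^2/m^3$.*

*Proof.* Take $g_0=\max\{\phi,W\}$, $R=2b\sqrt n/\eta$ and $a=b\mu/(8\eta)$. Then $Ka^2/(8n)=2^{-12}\mu^2/m^3$, so Lemma 4 applies and gives the bound on the queries.

Apply Lemma 3 to $\phi$ and the ramps. We show that $y_i(t_1)\ge2a$ for every $i$. This is clear if $y_i(t_1)\ge b/(4\eta)$. Otherwise, by (b), the $\ell$ coordinates belonging to the window of $A_i$ sum to at least $\eta/(20m)$. If $K>160m\ell^2$, this sum exceeds $2b\ell/\eta$, contrary to (a). If $\ell=1$, it gives
$$y_i(t_1)\ge\frac\eta{20m}=\frac b{4\eta}\cdot\frac K{20m}\ge2a .$$
By (a) and (11), adding $W$ and the gates leaves the trajectory unchanged. $\square$

*Proof of the lower bounds.* Let $c>0$ be a small absolute constant. In Proposition 2, choose
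$$m=\big\lfloor c\min\{\rho^{1/3},K^{2/5}\rho^{1/5}\}\big\rfloor,\qquad \ell=\max\big\{1,\lfloor\sqrt{K/m}/13\rfloor\big\}.$$
Under (3), $m\ge1$ and $2^{-12}\mu^2/m^3>24/\rho$. Hence
$$N^{\rm ran}(\mathcal G)>m\ell\ge\max\{m,\sqrt{Km}/26\}.$$
This is $\Omega(K^{1/2}\rho^{1/6})$ when $\rho\le K^3$, and $\Omega(K^{2/5}\rho^{1/5})$ when $\rho\ge K^3$. In each case it is the larger of the two terms, which proves the randomized bound.

The same bound holds for deterministic methods. Proposition 1 with $n=\lfloor c(K\rho)^{1/4}\rfloor$ supplies the remaining term. $\square$

*Proof of Corollary 1.* Take $K=64$ in Proposition 1, or in Proposition 2 with $\ell=1$ and $m=n$. Since $f\le12$ along the flow, (9) gives $f(x(t))\le12e^{-t/12}$. Now use the $1$-smooth function $f(\cdot/r)/12$, with $r^2=16/3$. $\square$

## Appendix C: Proof of Theorem 2

The upper bound was shown in Section 2.3. For the lower bound, let $c>0$ be a small absolute constant, and put
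$$n=\lfloor c\sqrt{K\rho}\rfloor,\qquad Q=\left\lceil\frac{\log(60n^2)}{\log(9/8)}\right\rceil .$$
For $C_0$ large enough, (3) ensures $n\ge\sqrt K$ and $K\ge3200Q$. We use the construction of Appendix B.4 with $m=n$, $\ell=1$, $R=1$ and
$$a=\frac{c_*}{60\sqrt n},\qquad c_*=\inf_{j\ge1}\frac{(9/8)^{j-1}}{96\,(16j^2)^3}\in(0,1).$$
In particular, $Ka^2\le n$.

**The Amplifying Pieces.** For $1\le j\le Q$, let $w_j=(j^{-2}+Q^{-1})/16$ and $\lambda_j=w_j^2/24$. Then $200/K\le w_j\le1/8$ and $\sum4w_j<1$. Choose $z_1<\dots<z_Q$ so that the intervals $(z_j-2w_j,z_j+2w_j)$ are disjoint and lie in $[1,2]$. For $j\ge0$, put
$$M_jy=\begin{cases}2y^1-y^2,&j\text{ odd},\\ 2y^2-y^1,&j\text{ even}.\end{cases}$$
Define
$$C_j=\tau_{z_j}(s)+\tfrac18w_j^2+\lambda_j\|M_jy\|,\qquad g_0=\max\{\phi,W,C_1,\dots,C_Q\}.$$
For $\|y\|\le1$, we have
$$C_j<\phi\ \text{ if }|s-z_j|\ge\tfrac34w_j,\qquad C_j>\phi\ \text{ if }|s-z_j|<\tfrac12w_j.\tag{13}$$

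**The Preconditioner.** Let $P=\operatorname{diag}(1,\alpha_1(s)\mathrm{Id},\alpha_2(s)\mathrm{Id})$. For $|s-z_j|\le w_j$, set $(\alpha_1,\alpha_2)=(1/4,1)$ if $j$ is odd, and $(1,1/4)$ if $j$ is even. Set $(\alpha_1,\alpha_2)=(1,1)$ outside the intervals $(z_j-2w_j,z_j+2w_j)$, and interpolate linearly in between. This map is $(K/200)$-Lipschitz.

Neither $P$ nor $g_0$ depends on the $\omega_i$, so Lemma 4 applies. With probability at least $3/4$, the first $n$ queries all have
$$f\ge\frac{c_*^2K}{28800\,n^2}>\frac{24}\rho,$$
provided $c$ is small enough. It remains to show that the flow (2) is fast for every choice of the $\omega_i$. We follow it through three phases.

**Phase 1: The Ramps.** Consider the trajectory of Lemma 3 on $[0,t_1]$. It has $s\ge s'\ge2$, so $P$ is the identity. It also has $\|y'\|\le2b\sqrt n/\eta<1/10$. By (11) and (13), the remaining pieces do not exceed $\phi$ along $x'(t)$, so this is the trajectory of the full instance.

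Put $a_0=\min\{b/(4\eta),\eta/(20n)\}$. Parts (a), (b) and (c) of Lemma 3 give
$$a_0\le y_i(t_1)\le\min\{2b/\eta,\eta/n\}\le20a_0 .$$
Since $64\le K\le n^2$, we have $a_0\ge1/(30n^2)$. Thus at time $t_1$ we have $y^1=y^2=M_jy=r_Qe$ for all $j$, where $e$ is a unit vector and
$$r_Q\ge\frac1{60n^2},\qquad\langle\omega_i,e\rangle\ge\frac1{20\sqrt n}\quad\text{for all }i.\tag{14}$$

**Phase 2: Amplification.** From $x(t_1)$, follow the flow (2) for the envelope of $\max\{\phi,C_1,\dots,C_Q\}$. We check afterwards that the other pieces do not interfere.

Initially $s=2+3/K$. While $s'\ge1$, we have $1\le-\dot s=\partial_sf\le4$ and $0\le s-s'\le4/K$. So $s'$ reaches $1$ at a first time $t_2\le t_1+2$. Since $\|\nabla_yf\|\le\sqrt5\max_j\lambda_j<1/600$, we have $\|y'\|<1$ on $[t_1,t_2]$. Also $s'\le2$ there, since otherwise only $\phi$ would be active and $s$ would exceed $2+3/K$.

By (13), $C_j$ can be active only while $|s-z_j|\le w_j$. These intervals are crossed in the order $j=Q,\dots,1$, and $y$ is constant between them. While $z_j\le s<z_j+w_j/2$, which lasts for time at least $w_j/8$, the piece $C_j$ has weight one.

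Suppose that $|s-z_j|\le w_j$ and that $C_j$ has weight $p$. By (M1),
$$\nabla_yf=M_j^\top\xi,\qquad \xi\in p\lambda_j\,\partial\|\cdot\|(M_jy'),\qquad M_jy'=M_jy-5\xi/K .$$
Hence $\xi$ is the projection of $KM_jy/5$ onto the ball of radius $p\lambda_j$ about the origin. In particular, it is a multiple of $M_jy$ with coefficient in $[0,K/5]$. Direct multiplication with the value of $P$ on this interval gives
$$\tfrac d{dt}M_jy=-2\xi,\qquad\tfrac d{dt}M_{j-1}y=\tfrac52\xi.\tag{15}$$
Both vectors therefore remain nonnegative multiples of $e$. Whatever length $M_jy$ loses, $M_{j-1}y$ gains $5/4$ times as much.

Let $r_j$ be the value of $\|M_jy\|$ on entering the $j$th interval, and let $r_0=\|M_0y(t_2)\|$. While $C_j$ has weight one, either $\|M_jy\|$ gets below $r_j/10$, or it decreases by at least
$$\frac{w_j}4\min\Big\{\lambda_j,\frac{Kr_j}{50}\Big\}\ge\min\Big\{\frac{w_j^3}{96},r_j\Big\}.$$
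In both cases, (15) gives $r_{j-1}\ge\min\{\frac98r_j,\,w_j^3/96\}$. Iterating, and using (14) and $w_j\ge1/(16j^2)$, we obtain
$$r_0\ge\min\Big\{(9/8)^Qr_Q,\ \min_{j}(9/8)^{j-1}w_j^3/96\Big\}\ge c_*.\tag{16}$$

We now check the omitted pieces. We have $y^1+y^2=M_0y+M_1y$. The corresponding sum for $y'$ is smaller by $\xi/K$, so it is still a nonnegative multiple of $e$. By (14), $y_i'\ge0$ for all $i$. Since $1\le s'\le2$ and $\|y'\|<1$, inequalities (10) and (11) show that no ramp or gate exceeds $\phi$, and neither does $W$. So this is the trajectory of the full instance. It satisfies (9), because $\frac d{dt}f\le-(\partial_sf)^2\le-1$.

**Phase 3: The Final Descent.** By (14) and (16),
$$y_i(t_2)=\frac{\langle\omega_i,M_0y(t_2)+M_1y(t_2)\rangle}{\sqrt2}\ge\frac{c_*}{20\sqrt{2n}}\ge2a .$$
By (10), (11) and (13), no piece exceeds $\phi$ on the half-line $\{(s,y(t_2)):s\le1\}$. The first entry of $P$ is one, so from $t_2$ on the flow is the final descent. The instance is therefore fast, and
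$$N^{\rm det}(\mathcal P)\ge N^{\rm ran}(\mathcal P)>n=\Omega(\sqrt{\kappa\rho}).$$

Finally, $\|\nabla f\|\le5$ along the whole trajectory, and $P$ is $(K/200)$-Lipschitz. So $P\nabla f$ is locally $2K$-Lipschitz there, which after rescaling is the property stated below Theorem 2. $\square$
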